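# Recursion survives differentiation

Claude

*Autonomous unpublished manuscript*

### Lower bounds for invariant derivatives of fixpoints, and a dichotomy for constraint problems in Datalog

**Abstract.** The derivative of a least fixpoint can be computed as another least fixpoint. For transitive closure, this second fixpoint can be eliminated by storing auxiliary views. We prove that for Datalog in general it cannot, if the views have bounded arity and are initialised from a given database in an isomorphism-invariant way. The views may otherwise be arbitrary, and the updates may use any aggregate functions.

For one monadic program, evaluation from scratch on $n$ elements takes $O(n)$ rounds of relational operations, and a single deletion can force $\Omega(n/\log^3 n)$ rounds without changing the fixpoint. For one linear monadic program, the optimal number of rounds per change is $\Theta(\log n)$.

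We then classify the Datalog-definable constraint problems with a finite core template. In this model, such a problem has a non-recursive derivative under insertions exactly when its template has a near-unanimity polymorphism. Otherwise it needs $\Omega(\log n)$ rounds.

The bounds use no complexity assumptions. They do not apply to DynFO, whose auxiliary data may depend on an ordering of the database.

## 1 Introduction

Transitive closure is the usual first example of a recursive query:

$$tc(x,y)\leftarrow e(x,y)\qquad\qquad tc(x,y)\leftarrow e(x,z)\wedge tc(z,y).$$

It needs recursion to compute, but not to update. Write $tc^*$ for the reflexive closure of $tc$. When an edge $(u,v)$ is inserted, it is enough to add the facts

$$\Delta tc(x,y)\leftarrow tc^*(x,u)\wedge tc^*(v,y).$$

Deletions are harder, but they yield to an auxiliary view. Let $W(x,y)$ be the power series in $z$ that counts the walks from $x$ to $y$ by length. Inserting a new edge $(u,v)$, with $\epsilon=1$, or deleting an existing one, with $\epsilon=-1$, gives

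$$W_{\rm new}(x,y)=W(x,y)+\frac{\epsilon z\,W(x,u)\,W(v,y)}{1-\epsilon z\,W(v,u)}.\tag{1}$$

This is the Sherman–Morrison formula (compare [Hesse 2003; Sankowski 2004]). Since $tc^*(x,y)$ holds exactly when $W(x,y)\neq0$, transitive closure has a derivative with no fixpoint in it.

Alvarez-Picallo, Eyers-Taylor, Peyton Jones and Ong [2018] showed how to differentiate least fixpoints in general, and so obtained a derivative for every Datalog program. Their derivative is again a least fixpoint, taken over changes. One would like to do as well in general as we just did for $tc$, by finding views that remove the recursion or at least make it shallow. The search for such views goes back to Dong, Su and Topor [1995].

We show that the search fails for two small programs. Both contain the rules

$$reach(y)\leftarrow U(y)\qquad\qquad goal\leftarrow reach(y)\wedge T(y),$$

and each has one recursive rule:

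$$\begin{aligned}
\mathsf{Lin}:\quad & reach(y)\leftarrow reach(x)\wedge E(x,c,y)\wedge U(c)\\
\mathsf{Horn}:\quad & reach(y)\leftarrow reach(x)\wedge E(x,c,y)\wedge reach(c).
\end{aligned}$$

The first is reachability along edges whose colour $c$ is switched on. The second is forward chaining for Horn clauses.

We allow any auxiliary views of bounded arity, provided that their initial contents are *invariant*: renaming the elements of the database renames the views. We count *rounds*, which are successive steps of joining, projecting and aggregating. On databases with $n$ elements the picture is as follows.

| Query | Rounds from scratch | Rounds per change, with the best views |
|---|---|---|
| $tc$ | $O(\log n)$ | $O(1)$ |
| $\mathsf{Lin}$ | $O(\log n)$ | $\Omega(\log n)$ |
| $\mathsf{Horn}$ | $O(n)$ | $\Omega(n/\log^3 n)$ |

The difficulty is that the views can contain anything, including the answer after every short sequence of future changes. Our databases describe linear circuits. Each wire has one element per possible value, but the symmetries of the database hide which element stands for which value. An invariant view can then relate only wires that are linearly dependent. We choose circuits in which small sets of wires have no long-range dependencies. A few changes fix the inputs, and their effect has to be carried across the circuit without help from the views.

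### 1.1 Contributions

We define *schemes*, a model of derivatives with invariant auxiliary views and arbitrary aggregation (Section 2). We then show how to build histories that a scheme cannot quickly tell apart (Section 3).

We prove the lower bound for $\mathsf{Horn}$ (Section 4). It holds for insertions alone and for deletions alone. Even views of arity $n^{\varepsilon}$ leave $n^{1-4\varepsilon-o(1)}$ rounds.

We prove the tight bound for $\mathsf{Lin}$ (Section 5). We also show that invariant initial views do not suffice for $\mathsf{Lin}$ when the updates are constant-depth Boolean circuits of polynomial size, which may use order and arithmetic. To our knowledge, these are the first lower bounds for maintaining a Datalog query that allow both full first-order updates and invariant auxiliary relations of arbitrary arity.

Finally, we determine which Datalog-definable constraint problems with a finite template have non-recursive schemes under insertions (Section 6). There is a gap: a scheme with $o(\log n)$ rounds implies a derivative given by positive quantifier-free formulae.

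All proofs are in Appendix A.

## 2 Derivatives with auxiliary views

A *database* $D$ is a finite relational structure on a fixed domain $A$ of $n$ elements. A *change* inserts or deletes one fact, and may be vacuous. A *history* is a sequence of databases, each obtained from the previous one by a change. Our queries are Boolean, which only strengthens the lower bounds.

We write $\mathrm{atp}_D(\bar a)$ for the atomic type of a tuple, that is, the equalities and facts that hold among its entries. Logarithms are to base 2.

### 2.1 Schemes

Finitely many views of arity at most $k$ can be kept in one table indexed by $k$-tuples. We put no restriction on the entries of this table.

**Definition 1.** Let $k$ be at least the largest arity in the schema. A *scheme of width $k$* has an arbitrary set $\mathit{Val}$ of values, with disjoint subsets $\mathit{Yes}$ and $\mathit{No}$. It keeps a table $\sigma:A^k\to\mathit{Val}$, using three arbitrary functions $C$, $I$ and $\Phi$.

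1. *Initialisation.* On the initial database $D$, the table is $C(D)$. We require $C(D')(\pi\bar a)=C(D)(\bar a)$ for every isomorphism $\pi:D\to D'$.
2. *Intake.* When $D$ changes to $D'$, the entry at $\bar a$ becomes $I(\sigma(\bar a),\mathrm{atp}_D(\bar a),\mathrm{atp}_{D'}(\bar a))$.
3. *Rounds.* One round simultaneously replaces the entry at every $\bar a$ by
$$\Phi\Big(\big(\sigma(\bar a\circ f)\big)_{f:[k]\to[k]},\ \big(\{\!\{\sigma(\bar a[l\leftarrow b]):b\in A\}\!\}\big)_{l\in[k]}\Big).$$
Here $\{\!\{\cdot\}\!\}$ denotes a multiset, and $\bar a[l\leftarrow b]$ is $\bar a$ with its $l$-th entry replaced by $b$.

After an intake, rounds are performed until all entries lie in $\mathit{Yes}$ or all lie in $\mathit{No}$. This gives the answer, and the table is kept for the next change.

A scheme *maintains* a query under insertions, or under deletions, if it answers correctly after every change of every history of that kind, from every initial database. It is *non-recursive* if the number of rounds per change is bounded by a constant.

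None of these functions needs to be computable. Rounds measure the depth of a computation, and the work within a round is free.

#### 2.1.1 Examples

A formula with $k$ variables and any aggregates is evaluated in a bounded number of rounds. A value holds one component per subformula. Atoms are read through the substitutions $f$, and a quantifier or aggregate over the $l$-th variable is a function of the $l$-th multiset. Values can also hold a program counter, so a scheme can iterate formulae to a fixpoint.

Hence the fixpoint derivative of Alvarez-Picallo et al. is a scheme, for any program without constants or built-in order. The same is true of the relational computations in counting and DRed [Gupta et al. 1993], higher-order deltas [Koch 2010] and DBSP [Budiu et al. 2023]. Multiplicities and sequences of earlier iterates are just values. Formula (1) gives a non-recursive scheme for reachability.

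### 2.2 Indistinguishable histories

We adapt the bijective game of Hella [1996]. Arbitrary initial views are handled by asking every position to extend to an automorphism of the initial database.

**Definition 2.** Let $D_0,\dots,D_m$ and $D'_0,\dots,D'_m$ be histories with $D_0=D'_0$. A *$(k,R)$-system* for them is a sequence $H_0\supseteq\dots\supseteq H_R$ of non-empty sets of partial injections of $A$. Each injection is defined on at most $k$ elements, each $H_r$ is closed under restriction, and:

- **(S1)** Every $h\in H_0$ extends to an automorphism of $D_0$, and is a partial isomorphism from $D_i$ to $D'_i$ for every $i$.
- **(S2)** If $h\in H_{r+1}$ is defined on fewer than $k$ elements, there is a bijection $\beta$ of $A$ with $h\cup\{b\mapsto\beta(b)\}\in H_r$ for all $b\in A$.

**Proposition 3.** Suppose that two histories have a $(k,R)$-system, and that a query has different values on their final databases. A scheme of width $k$ that answers correctly on both uses more than $R-k$ rounds in total on the first.

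## 3 Circuits with hidden values

### 3.1 Databases from circuits

**Definition 4.** A *circuit* with $j$ inputs over a finite field $\mathbb F$ is a finite set of *wires* $w$, each with a linear form $\lambda_w:\mathbb F^j\to\mathbb F$. It consists of:

- a zero wire $o$, with $\lambda_o=0$;
- input wires $in_1,\dots,in_j$, carrying the coordinate forms;
- a sequence of gates $w=w'+\mu w''$, where $\mu\in\mathbb F$, the wires $w',w''$ come earlier, and $\lambda_w=\lambda_{w'}+\mu\lambda_{w''}$;
- a final test wire $\tau$, with the same form as a designated output gate $\omega$.

The inputs and $\tau$ are the *control wires*. A circuit is a *chain* if its gates are $\ell_1,\dots,\ell_N=\omega$, where $\ell_0=o$ and each $\ell_t$ is $\ell_{t-1}$ plus a multiple of an input.

The database of a circuit has an element $\langle w,u\rangle$ for every wire $w$ and every $u\in\mathbb F$. It also has an element $\top$, and padding elements as required. We put $T=\{\top\}$. For every gate $w=w'+\mu w''$ and all $u,v\in\mathbb F$, we include

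$$E(\langle w',u\rangle,\langle w'',v\rangle,\langle w,u+\mu v\rangle)\qquad\text{and}\qquad E(\langle\omega,u\rangle,\langle\tau,u\rangle,\top).$$

For $\mathsf{Horn}$ we also include $E(\top,\top,a)$ for every element $a$. For $\mathsf{Lin}$ we use only chains.

The element $\langle o,0\rangle$ always lies in $U$. A change *selects* a value $v$ on a control wire $w$, in one of three ways.

- *Insertions.* Initially $U=\{\langle o,0\rangle\}$. Selecting $v$ inserts $U(\langle w,v\rangle)$.
- *Deletions for $\mathsf{Horn}$, over $\mathbb F_2$.* Initially $U$ also contains all elements of the control wires. Selecting $v$ deletes $U(\langle w,v+1\rangle)$.
- *Deletions for $\mathsf{Lin}$, over $\mathbb F_p$.* Initially $U$ also contains all elements of the control wires. Every fact $E(a,\langle w,v\rangle,b)$ is replaced in advance by a path of $p-1$ facts from $a$ to $b$ through fresh inner elements. The $i$-th fact of this path has middle entry $\langle w,v+i\rangle$. Selecting $v$ deletes $U(\langle w,v\rangle)$.

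In the last case, the path for $\langle w,v\rangle$ uses every element of $w$ except $\langle w,v\rangle$. It therefore survives the selection on $w$ exactly when $v$ is selected.

For $m\in\mathbb F$, the history $\mathcal H_m$ selects $0$ on each input in turn, and then selects $m$ on $\tau$. It has $j+1$ changes.

A *separator* of a database is a set $Z\supseteq U$, disjoint from $T$, such that $a\in Z\Leftrightarrow b\in Z$ whenever $E(a,c,b)$ holds and $c\in Z$. For either program a separator contains $reach$, so it shows that $goal$ is false.

**Proposition 5.** At the end of $\mathcal H_0$, $goal$ is true. At the end of $\mathcal H_m$ with $m\ne0$, there is a separator.

### 3.2 Shifts

The domain is partitioned into *fibres*, each indexed by the assignments to at most two wires.

- The elements $\langle w,u\rangle$, for fixed $w$, form a fibre over $\{w\}$.
- The element $\top$ is a fibre over $\emptyset$, as is each padding element.
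- The $i$-th inner elements of the paths for a gate $w=w'+\mu w''$ form a fibre over $\{w',w''\}$, indexed by $(u,v)$.
- The $i$-th inner elements of the paths to $\top$ form a fibre over $\{\omega\}$, indexed by $u$.

A *shift* is a partial function $s$ from wires to $\mathbb F$. It acts by translation on every fibre whose wires lie in its domain. It is *realisable* if some $g\in\mathbb F^j$ satisfies $s(w)=\lambda_w(g)$ throughout that domain.

Since the gates are linear, the total shift $w\mapsto\lambda_w(g)$ is an automorphism of the initial database for every $g$. So the initial views are blind to realisable shifts.

**Proposition 6.** Suppose every fibre lies over at most $c$ wires. Let $S_0\supseteq\dots\supseteq S_R$ be non-empty sets of shifts, closed under restriction, such that:

1. every $s\in S_0$ is realisable and, where defined, is $0$ on the inputs and $1$ on $\tau$;
2. for every $s\in S_{r+1}$ on at most $c(k-1)$ wires and every fibre, some extension of $s$ in $S_r$ is defined on the wires of that fibre.

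Then $\mathcal H_0$ and $\mathcal H_1$ have a $(k,R)$-system.

## 4 Derivatives for non-linear Datalog

We work over $\mathbb F_2$. Given invertible $j\times j$ matrices $M_1,\dots,M_L$, consider the circuit that starts from its input vector $y^0$ and computes $y^t=M_ty^{t-1}$. Each coordinate of $y^t$ is accumulated from $o$ by $j$ gates, one for each coordinate of $y^{t-1}$. The output is $y^L_1$.

The $j^2$ gates that compute $y^t$ have *level* $t$. The inputs and $o$ have level $0$, and $\tau$ has level $L+1$.

A whole level determines the next one. With suitable matrices, however, a few wires say nothing about a few wires on the other side of a level.

**Proposition 7 (Gluing).** Suppose the circuit has at most $n/2$ wires and $j\ge(k+2)\log n$. The matrices can be chosen so that the following holds for every $t\in[L]$. A shift on at most $k$ wires, none of level $t$, is realisable whenever its restrictions to the levels below $t$ and above $t$ are both realisable.

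We use shifts that are zero near the inputs and follow a fixed run with output $1$ near the test wire. Gluing shows that each round advances these two constrained regions by only $k+1$ levels. The scheme cannot answer until they meet.

**Theorem 8.** Let $k\ge3$ and $n\ge2$, and suppose that
$$\rho=\frac{n}{256\,k^4\log^3 n}\ge1.$$
There is a database with $n$ elements and $O(n)$ facts, and a sequence of $O(k\log n)$ deletions from $U$, such that:

- $reach$ is the whole domain before and after every deletion;
- every scheme of width $k$ that maintains $\mathsf{Horn}$ under deletions spends more than $\rho-1$ rounds on one of them.

The same lower bound on rounds holds for a sequence of $O(k\log n)$ insertions and schemes that maintain $\mathsf{Horn}$ under insertions.

Naive evaluation of $\mathsf{Horn}$ has width 3 and takes $O(n)$ rounds. So, among schemes of any fixed width, discarding the old fixpoint and starting again is optimal in worst-case rounds up to a factor $O(\log^3 n)$.

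## 5 Derivatives for linear Datalog

A linear program can be evaluated in $O(\log n)$ rounds by repeated squaring. Formula (1) might suggest that linear programs always have non-recursive schemes. They do not.

### 5.1 A tight bound

Fix $k\ge3$, put $j=4k+1$, and take a large prime $p$. Let $N=p-j-2$, and consider the chain over $\mathbb F_p$ with gates

$$\ell_t=\ell_{t-1}+\mu_t\,in_{a(t)}\qquad(1\le t\le N),$$

where $a(t)\in[j]$ is congruent to $t$ modulo $j$. It has $p$ wires. The *position* of $\ell_t$ is $t$. The inputs have position $0$, and $\tau$ has position $N$.

**Proposition 9 (Steps).** The coefficients $\mu_t$ can be chosen so that the following holds. Let $0\le t\le N-j$, and let $X$ be a set of at most $2k$ wires, none with position strictly between $t$ and $t+j$. Then the shift on $X$ that is $0$ at positions at most $t$, and $1$ elsewhere, is realisable.

A step from $0$ to $1$ can thus be hidden in any sufficiently long gap, and a round can only halve that gap.

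**Theorem 10.** Fix $k\ge3$, and consider a scheme of width $k$ that maintains $\mathsf{Lin}$ under insertions, or under deletions. For all sufficiently large $n$, there is a history of $4k+2$ such changes on $n$ elements in which some change takes more than $(\log n)/(20k)$ rounds.

The program $\mathsf{Lin}$ is reachability from $U$ to $T$ in the view $e(x,y)\leftarrow E(x,c,y)\wedge U(c)$. Together with (1), this gives the following.

**Corollary 11.** The queries with non-recursive schemes are not closed under composition with conjunctive views.

The chain rule still supplies a correct derivative of the composite. But one change to $U$ can be a large change to $e$, and no invariant views of bounded arity can absorb it in a bounded number of rounds.

### 5.2 Updates that see an order

An engine may inspect the encoding of the elements while it performs an update, even if its views are invariant. The next model allows this in place of aggregation.

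A *Boolean scheme* on the domain $[n]$ keeps polynomially many bits. Initially each bit is the value, at a fixed tuple, of some isomorphism-invariant query of arity at most a constant $k$. A polynomial-size circuit of unbounded fan-in AND, OR and NOT gates maps the database, the bits and the change to the new bits and the answer. The circuits need not be uniform or symmetric. Constant depth covers first-order updates with any built-in relations.

**Theorem 12.** A Boolean scheme that maintains $\mathsf{Lin}$ under insertions, or under deletions, has depth $\Omega(\log n/\log\log n)$.

## 6 Derivatives for constraint problems

For constraint problems, $\mathsf{Lin}$ turns out to be the only obstruction under insertions.

Let $B$ be a finite structure with finitely many relations, called the *template*. The query $Q_B$ holds in $D$ when there is no homomorphism $D\to B$. Without changing the query, we may take $B$ to be a *core*, meaning that all its endomorphisms are automorphisms.

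A *polymorphism* is a homomorphism $t:B^m\to B$. It is *idempotent* if $t(b,\dots,b)=b$ for all $b$. It is a *near-unanimity* polymorphism if $m\ge3$ and it returns $b$ whenever at least $m-1$ arguments equal $b$.

We say that $B$ *simulates Horn clauses* if each idempotent polymorphism $t$, of arity $m$, can be assigned a non-empty set $\xi(t)\subseteq[m]$ so that

$$\xi\big(t(x_{f(1)},\dots,x_{f(m)})\big)=f(\xi(t))\qquad\text{for all } f:[m]\to[m'].$$

This is the algebraic form of the statement that $B$ pp-constructs Horn satisfiability [Barto et al. 2018].

### 6.1 Switches

Let $F$ be the set of binary idempotent polymorphisms, and let $x,y\in F$ be the two projections. Let $\Gamma\subseteq F^3$ consist of the triples

$$\big(t(x,x,y,y,y,y),\ t(x,y,x,y,x,y),\ t(x,y,x,y,y,x)\big)\tag{2}$$

for idempotent polymorphisms $t$ of arity 6. The six projections give precisely the triples $(w,u,v)\in\{x,y\}^3$ in which $w=x$ implies $u=v$. We think of $w$ as a switch that connects $u$ to $v$ when it is set to $x$.

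**Proposition 13.** Let $B$ be a finite core.

1. Suppose $Q_B$ is definable in Datalog and $B$ has no near-unanimity polymorphism. Then some $J\subseteq F$ contains $x$, omits $y$, and contains $v$ whenever $(x,u,v)\in\Gamma$ and $u\in J$.
2. Suppose $B$ simulates Horn clauses. Then some $J\subseteq F$ contains $x$, omits $y$, and contains $v$ whenever $(w,u,v)\in\Gamma$ and $w,u\in J$.

The two closure conditions are the recursive rules of $\mathsf{Lin}$ and $\mathsf{Horn}$.

### 6.2 The dichotomy

**Theorem 14.** Let $B$ be a finite core such that $Q_B$ is definable in Datalog.

1. If $B$ has a near-unanimity polymorphism, then $Q_B$ has a non-recursive scheme under insertions. Its views are ordinary relations, updated by positive quantifier-free formulae that take the inserted tuple as a parameter.
2. Otherwise, every scheme of fixed width that maintains $Q_B$ under insertions, or under deletions, needs $\Omega(\log n)$ rounds for some change.
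3. If $B$ simulates Horn clauses, every such scheme needs $\Omega(n/\log^3 n)$ rounds for some change.

All three behaviours occur. The first covers 2-satisfiability. The program $\mathsf{Horn}$ defines $Q_B$ for the two-element template with $U=\{1\}$, $T=\{0\}$ and $E=\{(a,c,b):a\wedge c\Rightarrow b\}$. The program $\mathsf{Lin}$, which needs $\Theta(\log n)$ rounds, defines $Q_B$ for the template on $\{0,1,2\}$ with $U=\{2\}$, $T=\{0\}$ and $E=\{(a,c,b):a\ge1\wedge c=2\Rightarrow b\ge1\}$.

## 7 Related work

### 7.1 Non-recursive maintenance

Dong, Su and Topor [1995] and Patnaik and Immerman [1997] introduced maintenance by first-order formulae. Reachability can be maintained with counting [Hesse 2003], and even in DynFO [Datta et al. 2018]. A DynFO program starts from the empty database and can order the elements as they arrive. Its auxiliary relations need not be invariant, so our bounds do not apply to it.

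Libkin and Wong [1997] maintain alternating paths, a close relative of $\mathsf{Horn}$, in SQL-like languages, and note that the relational calculus case is open. Their auxiliary data are not restricted to invariant tables of bounded arity. Theorem 8 shows that, under this restriction, neither the calculus nor aggregation is enough for $\mathsf{Horn}$.

### 7.2 Lower bounds

The closest work is that of Grädel and Siebertz [2012], who study logically defined initialisation on arbitrary unordered databases. They prove that first-order updates cannot maintain equal cardinality or tree isomorphism. Neither is a Datalog query, and both can be maintained once counting is allowed.

Zeume and Schwentick [2015] study invariant initialisation in general, and show that quantifier-free updates then cannot maintain reachability. Gelade et al. [2012] rule out quantifier-free updates for alternating reachability without assuming invariance. Earlier lower bounds for recursive queries with full first-order updates restrict the auxiliary relations severely, for instance to arity one [Dong et al. 1995; Dong and Su 1998].

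### 7.3 Counting logics

Hiding a parity in the symmetries of a structure is the idea of Immerman [1981] and of Cai, Fürer and Immerman [1992]. Fürer [2001] and Berkholz and Nordström [2016] used it to bound the number of rounds in static evaluation. Our schemes are also given the orbit of every $k$-tuple of the initial database. Propositions 7 and 9 make the argument survive this extra information.

### 7.4 Constraint satisfaction

Near-unanimity characterises bounded strict width [Feder and Vardi 1998], and the upper bound in Theorem 14 follows directly from the theorem of Baker and Pixley [1975]. The switch in Proposition 13(1) is a form of the pentagon construction of Bova, Chen and Valeriote [2013] and Opršal [2018]. The new part is its connection to incremental computation.

## 8 Future work

Theorem 14 is a dichotomy for insertions. We do not know whether every near-unanimity template also has a non-recursive scheme under deletions, as reachability does.

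Our schemes cannot invent objects, such as nested sets of elements, and then index views by them. Extending the lower bounds to that setting would bring higher-order languages into scope. Dropping invariance altogether would require a lower bound for DynFO, which our methods do not give.

## 9 Conclusions

With invariant views of bounded arity, the fixpoint in the derivative of a fixpoint cannot be removed in general. It can need almost as many rounds as the original. Among Datalog-definable constraint problems with a finite core template, it can be removed under insertions exactly when the template has a near-unanimity polymorphism.

## A Proofs

### A.1 Derivatives with auxiliary views

**Proof of Proposition 3.** Suppose the first history takes at most $R-k$ rounds. We show that the two runs stay in step, and that after $r$ rounds in total their tables $\sigma,\sigma'$ satisfy

$$\sigma(\bar a)=\sigma'(h\bar a)\qquad\text{for all }h\in H_r\text{ and }\bar a\in(\operatorname{dom}h)^k.\tag{3}$$

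Initially (3) holds because $h$ extends to an automorphism of $D_0$ and $C$ is invariant. An intake preserves (3), because $h$ is a partial isomorphism both before and after the change.

Consider a round, with $h\in H_{r+1}$ and $\bar a\in(\operatorname{dom}h)^k$. The arguments $\sigma(\bar a\circ f)$ and $\sigma'((h\bar a)\circ f)$ agree, since $H_{r+1}\subseteq H_r$. For $l\in[k]$, restrict $h$ to $\{a_i:i\ne l\}$ and let $\beta$ be given by (S2). Then (3) gives

$$\sigma(\bar a[l\leftarrow b])=\sigma'((h\bar a)[l\leftarrow\beta(b)])\qquad\text{for all }b.$$

So the $l$-th multisets agree too, and (3) holds for $r+1$.

Finally, let $r\le R-k$. The empty map lies in $H_{r+k}$. Applying (S2) $k$ times shows that every $k$-tuple lies in the domain of some member of $H_r$. Since the maps $\beta$ are onto, every $k$-tuple also lies in the range of some member. By (3), the two tables have the same set of entries. Hence the runs stop together and give the same answer after every change. This is wrong for one of them at the last change. ∎

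### A.2 Circuits with hidden values

**Proof of Proposition 5.** At the end of $\mathcal H_0$, induction along the gates derives $reach(\langle w,0\rangle)$ for every gate $w$. For $\mathsf{Lin}$ this uses that the second argument of each gate is an input, and, under deletions, that the paths for the selected values survive. Since $0$ is selected on $\tau$, we then derive $reach(\top)$.

Now let $m\ne0$. In the two encodings without paths, take

$$Z=\{\langle w,0\rangle:w\ne\tau\}\cup\{\langle\tau,m\rangle\}.$$

A gate fact with middle entry in $Z$ has $v=0$, so its two ends carry the same value. The only other fact with middle entry in $Z$ is $E(\langle\omega,m\rangle,\langle\tau,m\rangle,\top)$, and both its ends lie outside $Z$. So $Z$ is a separator.

In the encoding with paths, join $a$ and $b$ by an undirected edge whenever $E(a,c,b)$ holds for some $c\in U$. Let $K$ be the component of $\langle o,0\rangle$. The surviving paths join $\langle\ell_{t-1},u\rangle$ to $\langle\ell_t,u\rangle$, and $\langle\ell_N,m\rangle$ to $\top$. Hence $\top\notin K$. All middle entries of $E$ are elements of control wires, and these elements occur nowhere else in $E$. So $U\cup K$ is a separator. ∎

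**Proof of Proposition 6.** Let $H_r$ consist of the translations by members of $S_r$, restricted to at most $k$ elements.

By realisability, each $h\in H_0$ extends to an automorphism of the initial database. It therefore preserves $E$ and $T$, and preserves $U$ outside the control fibres. It is the identity on the input fibres, where the two histories agree. Before the last change, the fibre of $\tau$ lies wholly inside or wholly outside $U$. After that change, translation by $1$ carries $U$ on this fibre in $\mathcal H_0$ to $U$ on this fibre in $\mathcal H_1$. This proves (S1).

If $h\in H_{r+1}$ is defined on fewer than $k$ elements, it is induced by some $s\in S_{r+1}$ on at most $c(k-1)$ wires. For each fibre, choose an extension of $s$ as in condition 2, and translate that fibre by it. Together these translations form the bijection required by (S2). ∎

### A.3 Derivatives for non-linear Datalog

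**Proof of Proposition 7.** Choose the matrices independently and uniformly from $GL_j(\mathbb F_2)$, and write forms as row vectors. Fix $t\in[L]$ and a non-empty set $X$ of at most $k$ wires, none of level $t$. Let $P$ and $Q$ be the spans of the forms of the wires of $X$ below and above level $t$, respectively.

Condition on all matrices except $M_t$. Then $P$ is fixed, and $Q=Q_0M_tM_{t-1}\cdots M_1$ for a fixed space $Q_0$ with $\dim P+\dim Q_0\le k$. For non-zero $u\in Q_0$, the vector $uM_t\cdots M_1$ is uniform among the non-zero vectors. Hence

$$\Pr[P\cap Q\ne0]\le\frac{2^k}{2^j-1}.$$

There are at most $n(n/2)^k$ pairs $(t,X)$, and $2^j-1>n^{k+1}$. So some choice of matrices gives $P\cap Q=0$ for all of them.

A shift $s$ on $X$ is realisable exactly when $\sum_w\alpha_ws(w)=0$ for every dependency $\sum_w\alpha_w\lambda_w=0$ on $X$. When $P\cap Q=0$, every such dependency is the sum of one below level $t$ and one above it. ∎

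**Proof of Theorem 8.** Put

$$j=\lceil(k+2)\log n\rceil\le2k\log n,\qquad L=\Big\lfloor\frac n{4j^2}\Big\rfloor,\qquad R=\Big\lfloor\frac L{2(k+1)}\Big\rfloor.$$

Since $\rho\ge1$, we have $L\ge1$. The database has $2(Lj^2+j+2)+1\le n$ elements, and we pad it to $n$. It has $O(n)$ facts. Choose the matrices by Proposition 7. They are invertible, so there is $g^*$ with $\lambda_\tau(g^*)=1$.

For $0\le r\le R$, let $S_r$ consist of the realisable shifts $s$ on at most $k$ wires such that, for all $w\in\operatorname{dom}s$:

- $s(w)=0$ if $w$ has level at most $r(k+1)$;
- $s(w)=\lambda_w(g^*)$ if $w$ has level at least $L+1-r(k+1)$.

These sets are nested, closed under restriction, and contain the empty shift. Condition 1 of Proposition 6 is immediate.

We check condition 2 with $c=1$. Let $s\in S_{r+1}$ be realised by $g$, and let $X\supseteq\operatorname{dom}s$ have at most $k$ wires. Any $k+1$ levels include one that $X$ misses. So $X$ misses levels $t_1$ and $t_2$ with

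$$r(k+1)<t_1\le(r+1)(k+1)<L+1-(r+1)(k+1)\le t_2<L+1-r(k+1).$$

Define $s'(w)$ on $X$ to be $0$ below level $t_1$, to be $\lambda_w(g)$ between $t_1$ and $t_2$, and to be $\lambda_w(g^*)$ above $t_2$. Each of the three pieces is realisable, so $s'$ is realisable by two applications of Proposition 7. It extends $s$ and lies in $S_r$.

By Propositions 3, 5 and 6, the scheme spends more than $R-k$ rounds on the $j+1$ changes of $\mathcal H_0$. We have $R>n/(8j^2(k+1))-1$ and $k\le j$. So one change takes more than

$$\frac{R-k}{j+1}>\frac{n}{8j^2(j+1)(k+1)}-1\ge\frac n{32j^3k}-1\ge\rho-1$$

rounds. This argument applies to both the insertion and the deletion encoding.

Under deletions, every database of $\mathcal H_0$ contains the final one. There $reach(\top)$ holds, and the facts $E(\top,\top,a)$ make $reach$ the whole domain. By monotonicity, it is the whole domain throughout. ∎

### A.4 Derivatives for linear Datalog

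**Proof of Proposition 9.** Choose the coefficients independently and uniformly, and fix $t$ and a non-empty $X$. Let $d=\lambda_{\ell_{t+j}}-\lambda_{\ell_t}$. The gates $\ell_{t+1},\dots,\ell_{t+j}$ use each input once, so $d$ is a uniformly random form.

For $w\in X$, put $\nu_w=\lambda_w$ if $w$ has position at most $t$, and $\nu_w=\lambda_w-d$ otherwise. These forms do not involve $\mu_{t+1},\dots,\mu_{t+j}$, so they are independent of $d$. Thus $d$ lies in their span with probability at most $p^{2k-j}=p^{-2k-1}$.

There are fewer than $p^{2k+1}$ pairs $(t,X)$. So, for some choice of coefficients, $d$ lies outside the span for every pair. Then there is $g$ with $d(g)=1$ and $\nu_w(g)=0$ for all $w\in X$. This $g$ realises the required shift. ∎

**Proof of Theorem 10.** Take a prime $p$ with $n^{1/4}/2\le p\le n^{1/4}$, and coefficients as in Proposition 9. In either encoding there are at most $p^4$ elements and at most $p^4$ facts of $E$. Pad the domain to $n$ elements, and put $R=\lfloor\log(N/j)\rfloor$.

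For $0\le r\le R$, let $S_r$ consist of the shifts $s$ on at most $2k$ wires for which there is an integer interval $[t,t+2^rj]\subseteq[0,N]$ such that:

- no wire of $\operatorname{dom}s$ has its position strictly inside the interval;
- $s$ is $0$ at positions at most $t$, and $1$ at positions at least $t+2^rj$.

These sets are nested, closed under restriction, and contain the empty shift. Their members are realisable by Proposition 9. The inputs have position $0$ and $\tau$ has position $N$, so condition 1 of Proposition 6 holds.

For condition 2, with $c=2$, note that a fibre has at most one wire of non-zero position. Given $s\in S_{r+1}$ and a fibre, one half of the interval for $s$ therefore has no wire of the fibre strictly inside it. Extend $s$ by $0$ to the left of that half and by $1$ to its right. The result lies in $S_r$.

By Propositions 3, 5 and 6, the $4k+2$ changes of $\mathcal H_0$ take more than $R-k=\frac14\log n-O_k(1)$ rounds. The claim follows because $16k+8<20k$. ∎

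**Proof of Theorem 12.** Let $D_0$ be the initial database of the previous proof, where we may assume $k\ge3$. Identify its domain with $[n]$. For $z\in\{0,1\}^N$, let $s_z$ be the total shift with value $z_1+\dots+z_t$ at position $t$. Let $\pi_z$ be the permutation of the domain that it induces, and put $D^z=\pi_z(D_0)$.

We claim that each initial bit on $D^z$ depends on a bounded number of the $z_i$. Such a bit has the form

$$q(D^z)(\bar a)=q(D_0)(\pi_z^{-1}\bar a).$$

Let $X$ be the set of at most $2k$ wires of the fibres of $\bar a$. Flipping $z_i$ changes $s_z$ by plus or minus the shift that is $0$ at positions below $i$ and $1$ elsewhere. Suppose that $i\le N-j+1$ and that no wire of $X$ has position in $[i,i+j-2]$. By Proposition 9 with $t=i-1$, this shift is realisable on $X$. The tuple $\pi_z^{-1}\bar a$ then moves by an automorphism of $D_0$, and the bit is unchanged. At most $(2k+1)(j-1)$ indices $i$ remain, which proves the claim. The same argument applies to each fact of $D^z$.

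So the database $D^z$ and its initial bits can be computed from $z$ in constant depth and polynomial size.

For $0\le m\le N$, apply to $D^z$ the changes of $\mathcal H_m$, which do not depend on $z$. Under $\pi_z^{-1}$, the resulting history becomes $\mathcal H_{m-\sum_iz_i}$. By Proposition 5 and $N<p$, the final answer is true exactly when $\sum_iz_i=m$.

Let the update circuit have depth $d$. Compose $4k+2$ copies of it, and take the disjunction of the answers over all odd $m$. This computes the parity of $N=\Omega(n^{1/4})$ bits in polynomial size and depth $(4k+2)d+O(1)$. Polynomial-size circuits for the parity of $N$ bits have depth $\Omega(\log N/\log\log N)$ [Håstad 1986], and the theorem follows. ∎

### A.5 Derivatives for constraint problems

Let $\mathcal V$ be the variety generated by the algebra of idempotent polymorphisms of the finite core $B$. Its free algebra on two generators $x,y$ is $F$. We write $\mathrm{Cg}(a,b)$ for the congruence generated by a pair. We use four published results.

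- **(F1)** If $Q_B$ is definable in Datalog, then all congruence lattices in $\mathcal V$ are meet-semidistributive [Larose and Zádori 2007, with Hobby and McKenzie 1988, Theorem 9.10].
- **(F2)** If $B$ has finitely many relations and all congruence lattices in $\mathcal V$ are distributive, then $B$ has a near-unanimity polymorphism [Barto 2013].
- **(F3)** Let $F_4$ be the $\mathcal V$-free algebra on $a,b,c,d$, and let $\varphi:F_4\to F\times F$ send $t(a,b,c,d)$ to $(t(x,y,y,x),\,t(x,x,y,y))$. If $(a,d)\in\mathrm{Cg}(b,c)\vee\ker\varphi$, then all congruence lattices in $\mathcal V$ are modular [Day 1969]. A chain witnessing the hypothesis is a sequence of Day terms.
- **(F4)** If a relation on $B$ is closed under a near-unanimity operation of arity $d+1$, then it contains every tuple whose projections onto at most $d$ coordinates all lie in the corresponding projections of the relation [Baker and Pixley 1975].

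**Proof of Proposition 13.** *Part 1.* A modular, meet-semidistributive lattice contains neither a pentagon nor a diamond, so it is distributive. By (F1) and (F2), $\mathcal V$ is therefore not congruence modular.

The map $\varphi$ sends $a,b,c,d$ to $(x,x),(y,x),(y,y),(x,y)$. It is onto: for $f,g\in F$, idempotence gives $\varphi(f(g(a,d),g(b,c)))=(f,g)$. Let $\theta$ be the congruence of $F\times F$ generated by the pair $((y,x),(y,y))$. By the correspondence theorem, its preimage under $\varphi$ is $\mathrm{Cg}(b,c)\vee\ker\varphi$. So (F3) shows that $\theta$ does not relate $(x,x)$ to $(x,y)$.

The triples $(w,u,v)$ with $(w,u)\mathrel\theta(w,v)$ form a subalgebra of $F^3$. It contains the six triples given by the projections in (2). These generate $\Gamma$, so it contains $\Gamma$. Thus $J=\{u:(x,u)\mathrel\theta(x,x)\}$ is as required.

*Part 2.* Put $J=\{u\in F:\xi(u)=\{1\}\}$. The identity has $\xi=\{1\}$, so $\xi(x)=\{1\}$ and $\xi(y)=\{2\}$. If the first two components of (2) lie in $J$, then $\xi(t)\subseteq\{1,2\}\cap\{1,3,5\}=\{1\}$. Hence the third component lies in $J$. ∎

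**Proof of Theorem 14, part 1.** Let the near-unanimity polymorphism have arity $d+1$. For each $\bar b\in B^d$, keep the invariant view

$$X_{\bar b}(\bar a)\iff\text{no homomorphism }D\to B\text{ sends }\bar a\text{ to }\bar b.$$

The query holds exactly when $X_{\bar b}(\bar a)$ holds for all $\bar b$, at any one tuple $\bar a$.

Suppose a fact $P(\bar c)$ of arity $r$ is inserted. The homomorphisms from the new database are those from the old database that send $\bar c$ into $P^B$. The images of the concatenated tuple $\bar a\bar c$ under the old homomorphisms form a relation closed under all polymorphisms. By (F4),

$$X^{\rm new}_{\bar b}(\bar a)\iff\bigwedge_{\bar e\in P^B}\ \bigvee_{f:[d]\to[d+r]}X_{(\bar b\bar e)\circ f}\big((\bar a\bar c)\circ f\big).$$

This formula is positive and quantifier-free. A scheme evaluates it in a bounded number of rounds, with $r$ extra variables to locate the inserted tuple. ∎

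**Proof of Theorem 14, parts 2 and 3.** For part 2 we use the histories for $\mathsf{Lin}$ and the set $J$ of Proposition 13(1). For part 3 we use those for $\mathsf{Horn}$ and the set of Proposition 13(2). We translate each database $D$ in these histories into a database $G(D)$ over the schema of $B$.

*The translation.* Start with one copy of $B$. For each $a\in A$, add a copy $B^2_a$ of $B^2$, with its diagonal identified with $B$.

The three argument patterns in (2) define three embeddings of $B^2$ into $B^6$, whose images pairwise meet exactly in the constant tuples. For each fact $E(a,c,a')$, add a copy of $B^6$ and identify these three images with $B^2_c$, $B^2_a$ and $B^2_{a'}$, in that order.

To *pin* an element $z\notin B$ to $b\in B$, add a copy of each fact of $B$ that mentions $b$, with $z$ in place of every occurrence of $b$. For $a\in U$, pin each off-diagonal point $(b,b')$ of $B^2_a$ to $b$. For $a\in T$, pin it to $b'$.

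The resulting database $G(D)$ has $O(|A|+|E|)$ elements, and may be padded with isolated ones.

*The answer after $\mathcal H_0$.* Suppose $h:G(D)\to B$ is a homomorphism. Since $B$ is a core, we may compose with an automorphism and assume that $h$ is the identity on $B$. If $z$ is pinned to $b$, then the map that sends $b$ to $h(z)$ and fixes the rest of $B$ is an endomorphism. It is injective, so $h(z)=b$.

Let $f_a\in F$ be the restriction of $h$ to $B_a^2$. Then $f_a=x$ for $a\in U$, and $f_a=y$ for $a\in T$. Each fact $E(a,c,a')$ gives $(f_c,f_a,f_{a'})\in\Gamma$. By induction on derivations, $reach(a)$ implies $f_a\in J$. At the end of $\mathcal H_0$ this gives $y=f_\top\in J$, a contradiction. So $Q_B$ is true there.

*The answer after $\mathcal H_1$.* Let $Z$ be a separator. Map $B^2_a$ to $B$ by the projection $x$ if $a\in Z$, and by $y$ otherwise. For each fact of $E$, the resulting triple is one of the six given by the projections in (2). Map the copy of $B^6$ for that fact by the corresponding projection. These maps agree where they overlap and respect the pins. So $Q_B$ is false.

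*The histories.* Let $G_0$ be $G(D)$ without the pins for $U$. It is the same throughout both histories. The pins for an element $a\in U$ consist of a constant number $\kappa$ of facts, which we number in the same way for every $a$. Write $P_l(U)$ for the set of $l$-th facts of the elements of $U$, so that

$$G(D)=G_0\cup P_1(U)\cup\dots\cup P_\kappa(U).$$

Simulate a change from $U$ to $U'$ by replacing $P_l(U)$ with $P_l(U')$ for $l=1,\dots,\kappa$ in turn. These are $\kappa$ possibly vacuous changes of the same kind as the original.

*The system.* Let the scheme have width $k$. Build $\mathcal H_0$ and $\mathcal H_1$ for width $3k$, with their $(3k,R)$-system $(H_r)$.

Each element of $G(D)$ consists of a tag and a *support*, which is the empty tuple, an element of $A$, or a triple in $E$. A member $h$ of $H_0$ acts on the elements whose supports lie in its domain, by moving the support and keeping the tag. Let $\hat H_r$ consist of the maps induced by $H_{3r}$, restricted to at most $k$ elements. We claim that this is a $(k,\lfloor R/3\rfloor)$-system for the translated histories.

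For (S1), an automorphism of $D_0$ extending $h$ induces an automorphism of both $G(D_0)$ and $G_0$. Any fact outside $G_0$ is the $l$-th pin fact of some $a$, and it mentions an element with support $a$. The induced map sends it to the $l$-th pin fact of $h(a)$. Since $h$ preserves membership and non-membership of $U$ at every stage of the original histories, the induced map is a partial isomorphism at every stage of the translated ones.

For (S2), a member of $\hat H_{r+1}$ on fewer than $k$ elements is induced by some $h\in H_{3r+3}$ on at most $3k-3$ elements. One application of (S2) gives a bijection of $A$. Three successive applications give a bijection of $A^3$, each pair of which extends $h$ to a member of $H_{3r}$. These members are partial isomorphisms, so this bijection maps $E$ onto $E$. Applying the two bijections to supports, and fixing tags, gives the required bijection of the domain of $G(D)$.

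By Proposition 3, one of the $\kappa(j+1)$ changes takes more than $(\lfloor R/3\rfloor-k)/(\kappa(j+1))$ rounds. With the parameters in the proof of Theorem 10 this is $\Omega(\log n)$. With those in the proof of Theorem 8 it is $\Omega(n/\log^3n)$. ∎
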